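# The Cost of Reporting a Gradient Norm: SNR-Dependent Convergence Exponents of Over-the-Air Federated Learning With Stateless Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The controlled descent algorithm (CDA) of Adhikary and Mehta meets a peak power constraint without assuming bounded gradients. It relies on one gradient-dependent real number reaching the parameter server without error in each iteration. We determine what is achievable when all signaling must cross the noisy uplink. We consider smooth losses that satisfy the Polyak–Łojasiewicz inequality, gradients with finite variance, known and independent block fades, and devices that keep no private state between iterations. With an error-free report, an optimality gap of $\mathcal O(1/N)$ is achievable in $N$ iterations. Without it, and with $\ell$ symbols per iteration at average signal-to-noise ratio (SNR) $\omega$, the minimax gap under Rayleigh fading is $N^{-\kappa+o(1)}$, where $\kappa=\max\{1/2,\,2/(1+\sqrt{1+1/(\ell\omega)})\}<1$. The converse allows arbitrary coding and feedback. Without fading, the exponent is $1/2$ at every SNR, so fading can improve the rate. We find the exponent for general fading tails and higher gradient moments. For Rayleigh fading and large $N$, we also find the exact order in $N$ and in the number of devices. In this case, fixed-length iterations attain $\mathcal O(1/N)$ if and only if they have $\Omega(\ln N)$ symbols, whereas variable-length iterations need only $\mathcal O(1)$ symbols on average.**

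***Index Terms*—Federated learning, over-the-air computation, minimax lower bound, peak power, unbounded gradients, signaling overhead, fading.**

## I. Introduction

In federated learning (FL), a parameter server trains a model using stochastic gradients computed by remote devices. In over-the-air FL (OTA-FL), the devices transmit simultaneously and the channel adds their signals. Since each device has a peak power, it must scale its gradient before sending it. If the gradients have a known bound, the scale can be fixed in advance.

Adhikary and Mehta [1] dispense with such a bound and assume only a finite batch variance. Their controlled descent algorithm (CDA) chooses the scale afresh in each iteration, using the smallest ratio of channel amplitude to gradient norm among the devices. A timer scheme [2] delivers this one number, so the overhead is $\mathcal O(1)$. The analysis treats the report as exact. However, the report has an unbounded range and comes from the same peak-limited transmitter as the gradient. We ask how well any scheme can do once this is accounted for.

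The closest results fall into four groups.

- *Limits of Learning Over Gaussian Channels [3], [4], [5]:* Lower bounds for convex optimization are derived in [3] and [4], and for Gaussian and Bernoulli mean estimation in [5]. Power is constrained only in expectation. The SNR changes the prefactor of the error but not its exponent.
- *Heavy Tails and Limited Communication [6], [7], [8], [9]:* With finite variance, one *noiseless* bit per sample gives a squared error of order $1/N$, up to logarithmic factors [6], [7]. Optimal unbiased one-bit codes are found in [8]. A noisy channel is considered in [9], but its encoder remembers past samples and its criterion is a large-deviation exponent.
- *Local Differential Privacy [10]:* When all likelihood ratios of the channel are bounded, the minimax squared error for a mean with $q$ finite moments is of order $N^{-(1-1/q)}$. The privacy level does not affect this exponent.
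- *Sparse Mixture Detection [11], [12]:* The detectability of a rare component is governed by the tail of its likelihood ratio. Here, the observation model is given, and there is no encoder to optimize.

A peak-limited fading channel is not noiseless, and its likelihood ratios are not bounded. We show that its exponent moves continuously between those of [10] and [6].

### A. Contributions

Our results concern stateless devices and the loss and gradient assumptions of [1]. They are asymptotic in the number of iterations $N$.

- *Convergence Exponent:* We find the minimax exponent for every fading law with an exponential tail rate in $[0,\infty]$ and every gradient moment of order $q\ge2$. The converse covers nonlinear encoders, feedback after every symbol, and non-causal channel knowledge.
- *Exact Order:* For Rayleigh fading and finite variance, we match the bounds in both $N$ and the number of devices $K$. A phase transition occurs at $\ell\omega=1/8$. Below it, coherent transmission by all devices is order-optimal. Above it, transmission by the strongest device alone is order-optimal.
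- *Overhead:* In the same setting, a gap of $\mathcal O(1/N)$ is attainable with fixed-length iterations if and only if their length is $\Omega(\ln N)$. Thus, for a fixed model dimension, no signaling window of constant length can replace the ideal report of [1]. Variable-length iterations with a constant mean length do attain $\mathcal O(1/N)$.

### B. Organization and Notations

Section II defines the model. Section III states the convergence laws and the converse. Section IV builds a matching scheme. Section V treats the overhead, and Section VI concludes. Proofs are in the Appendix.

*Notations:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol e_1$ is the first unit vector. The indicator function is $1\{\cdot\}$, and $Z$ is an independent standard real Gaussian variable. The positive constants $c$ and $C$ may change from line to line.

## II. System Model

There are $K$ devices and a model $\boldsymbol w\in\mathbb R^M$ with a given initial value $\boldsymbol w(0)$. Fix $0<\delta\le L$, $\Delta>0$, and $q\ge2$. Let $s^2=\Psi/m_b>0$, where $\Psi$ is the batch variance and $m_b$ is the batch size. An *instance* consists of a loss $F$ with minimum $F^*$ and stochastic gradients that satisfy the following assumptions.

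1) *Smoothness:* For all $\boldsymbol w,\boldsymbol w'$,
$$F(\boldsymbol w)\le F(\boldsymbol w')+\nabla F(\boldsymbol w')^T(\boldsymbol w-\boldsymbol w')+\tfrac L2\|\boldsymbol w-\boldsymbol w'\|^2.\tag{1}$$

2) *Polyak–Łojasiewicz (PL) Inequality and Initial Gap:* $\|\nabla F(\boldsymbol w)\|^2\ge2\delta(F(\boldsymbol w)-F^*)$ for all $\boldsymbol w$, and $F(\boldsymbol w(0))-F^*\le\Delta$.

3) *Gradient Moments:* In each iteration, the server chooses a point $\boldsymbol w$. Device $k$ draws a fresh gradient $\boldsymbol g_k$, independently of the other devices and the channels, from a law that depends only on $k$ and $\boldsymbol w$. It satisfies
$$\mathbb E[\boldsymbol g_k]=\nabla F(\boldsymbol w),\qquad \mathbb E\|\boldsymbol g_k-\nabla F(\boldsymbol w)\|^q\le s^q.\tag{2}$$

The case $q=2$ is that of [1].

*Uplink:* An iteration has $\ell$ symbols, which include all signaling. The server receives
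$$y_t=\sum_{k=1}^Kh_kx_{k,t}+d_t,\qquad 1\le t\le\ell,$$
where the $d_t\sim\mathcal{CN}(0,\sigma^2)$ are independent. The gains $h_k$ are constant within an iteration and are independent and identically distributed across devices and iterations. As in [1], the peak constraint limits the power averaged over an iteration, for every realization:
$$\sum_{t=1}^{\ell}|x_{k,t}|^2\le\ell P_{\max}.\tag{3}$$
Let $\omega=P_{\max}\mathbb E|h_k|^2/\sigma^2\in(0,\infty)$ and $H_k=|h_k|^2/\mathbb E|h_k|^2$.

*Schemes:* All parties know the above parameters and all channel gains, and they share randomness. The downlink is ideal, so the devices also know every symbol received so far. The symbol $x_{k,t}$ may be any function of this public information, the *current* gradient $\boldsymbol g_k$, and private randomness drawn in the current iteration. We call such devices *stateless*. The query points and the output $\hat{\boldsymbol w}$ are arbitrary functions of the public information. The minimax optimality gap after $N$ iterations is
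$$G^*(N)=\inf_{\text{schemes}}\ \sup_{\text{instances}}\ \mathbb E[F(\hat{\boldsymbol w})-F^*],$$
where the expectation includes the fading.

*Comment:* This class contains clipping, digital coding, and device selection. It also contains CDA with any timer or reporting protocol that runs over the uplink within $\ell$ symbols. It excludes devices that accumulate past gradients or overhear one another. The schemes that we construct use only the current channel gains.

*Benchmark:* In CDA, everyone learns $\theta=\min_k|h_k|/\|\boldsymbol g_k\|$ exactly. Device $k$ sends $\sqrt{MP_{\max}}\,\theta\boldsymbol g_k/h_k$ over $M$ symbols. The server subtracts $\eta_n\boldsymbol r$ from the model, where $\eta_n$ is the effective learning rate and
$$\boldsymbol r=\frac1K\sum_{k=1}^K\boldsymbol g_k+\frac{\Re\{\boldsymbol d\}}{K\theta\sqrt{MP_{\max}}}.\tag{4}$$

**Lemma 1:** For any fading law, CDA with an error-free report and suitable effective learning rates, which are set to zero in deep fades, has a worst-case gap of $\mathcal O(1/N)$.

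*Proof:* See Appendix A. ∎

## III. Convergence Exponent and Converse

Suppose that the fading has the tail rate
$$\varrho=\lim_{t\to\infty}-\frac1t\ln\Pr(H_k>t)\in[0,\infty].$$
It equals $1$ for Rayleigh fading, $m$ for Nakagami-$m$ fading, $0$ for lognormal fading, and $\infty$ for bounded or constant gains. Define $\nu\in[0,\infty]$ and $\kappa$ by
$$\nu(1+\nu)=\frac{\varrho}{4\ell\omega},\qquad
\kappa=\frac1{1+\min\{\nu,1\}}=\max\left\{\frac12,\frac{2}{1+\sqrt{1+\varrho/(\ell\omega)}}\right\}.\tag{5}$$

**Theorem 1:** In the model of Section II, with all parameters other than $N$ fixed,
$$\lim_{N\to\infty}\frac{-\ln G^*(N)}{\ln N}=\min\left\{1,\left(2-\frac2q\right)\kappa\right\}.$$
In particular, the exponent for finite batch variance is $\kappa$.

*Proof:* See Appendix F. ∎

**Theorem 2:** In the model of Section II with Rayleigh fading and $q=2$, let
$$r_N=\begin{cases}(K^2N)^{-1/2},&\ell\omega<1/8,\\ (KN\ln N)^{-1/2},&\ell\omega=1/8,\\ (KN)^{-\kappa},&\ell\omega>1/8.\end{cases}$$
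There are constants $c$ and $C$, which depend only on $\ell\omega$, such that
$$c\,\frac{\Psi}{\delta m_b}\,r_N\le G^*(N)\le C\,\frac{M^2L}{\delta}\,\frac{\Psi}{\delta m_b}\,r_N$$
for all $N\ge N_0$. The threshold $N_0$ may depend on all the parameters.

*Proof:* See Appendix G. ∎

The design goal in [1] is a small error floor for a given contraction factor $\alpha$. With an error-free report, the floor is $\mathcal O(1-\alpha)$; see Appendix A. This is impossible in our model whenever $\varrho>0$.

**Corollary 1:** Let $q=2$. Suppose that a scheme of Section II has a gap of at most $\alpha^n\Delta+\Xi$ after $n$ iterations, for all $n$ and all instances. Then $\Xi\ge(1-\alpha)^{\kappa+o(1)}$ as $\alpha\uparrow1$.

*Proof:* See Appendix F. ∎

TABLE I. The Exponent $\kappa$ in (5)

| $\ell\omega$ | Rayleigh | Nakagami-2 | Nakagami-5 | No fading |
|---|---|---|---|---|
| $1/8$ | 0.500 | 0.500 | 0.500 | 0.500 |
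| $1/3$ | 0.667 | 0.549 | 0.500 | 0.500 |
| $1$ | 0.828 | 0.732 | 0.580 | 0.500 |
| $10$ | 0.976 | 0.954 | 0.899 | 0.500 |

*Comments:*

- Fading can help, as Table I shows. For $q=2$, Rayleigh fading with $\ell\omega>1/8$ has a larger exponent than a constant channel of any SNR. A rare strong channel lets a device report a rare large gradient with few false alarms.
- Adding devices improves the prefactor but not the exponent.
- For $q>2$, the exponent equals $1$ exactly when $\ell\omega\ge\varrho q^2/(8(q-1)(q-2))$. For $q=2$ and $\varrho>0$, no finite SNR suffices.
- The loss matters most when the received energy per device and iteration, $\ell\omega$, is small. For large $\ell\omega$ and finite $\varrho$, we have $1-\kappa\approx\varrho/(4\ell\omega)$, and the loss is visible only for very large $N$.

The converse uses two datasets that differ in one outlier. By (3), two signals of device $k$ are separated at the receiver by at most
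$$D_k=\sqrt{8\ell\omega H_k}$$
noise standard deviations. Let $D$ have the law of $D_k$. Let $\psi(x)=x^2$ for $|x|\le1$, and $\psi(x)=2|x|-1$ otherwise. Define
$$\Lambda=e^{DZ-D^2/2},\qquad j_p(D)=\mathbb E[\psi(p(\Lambda-1))\mid D],\qquad \mathcal J(p)=\mathbb E[j_p(D)].$$

**Lemma 2:** Let $0<p\le\min\{1,2\delta\Delta/s^2\}$. If
$$\varepsilon(p)\triangleq K\mathcal J(p)+K^2\left(\mathbb E\sqrt{j_p(D)}\right)^2+K^2p^2\le\frac1{2N},\tag{6}$$
then $G^*(N)\ge c_q(s^2/\delta)\,p^{2-2/q}$, where $c_q>0$ depends only on $q$.

*Proof:* See Appendix B. ∎

A rare-outlier pair is also used in [10], and Hellinger distances of sparse mixtures are analyzed in [12]. Lemma 2 controls this distance for all interactive multiple-access encoders at once.

## IV. Descent With Threshold Probes

The matching scheme estimates each gradient coordinate from the probabilities that it exceeds various thresholds. As in [6], it first locates the mean roughly and then refines it.

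### A. Two Probes

Suppose that device $k$ computes a bit $B_k$ from its gradient, and let $p=K^{-1}\sum_k\Pr(B_k=1)$. The server knows an upper bound $\bar p\in(0,1]$ on $p$. A *probe* estimates $p$ in one iteration. In both probes, the devices compensate for the channel phase and repeat one symbol $\ell$ times. The server normalizes the real matched-filter output to unit noise variance.

1) *Coherent Probe:* Every device sends $B_k\sqrt{P_{\max}}$. The server obtains $Y=\sum_kD_kB_k/2+Z$ and sets $\hat p=2Y/(K\,\mathbb ED)$.

2) *Opportunistic Probe:* Only the strongest device transmits, with ties broken at random. If its bit is $B$, it sends $(2B-1)\sqrt{P_{\max}}$. After removing a known offset, the server has $Y=D_*B+Z$, where $D_*=\max_kD_k$. Let $\Lambda_*=e^{D_*Y-D_*^2/2}$, and let the subscripts $0$ and $1$ denote conditioning on $B$. With $b=\bar p/2$, the server sets
$$\hat p=b+\frac1{I(b)}\,\frac{\Lambda_*-1}{1-b+b\Lambda_*},\qquad I(b)=\mathbb E_0\left[\frac{(\Lambda_*-1)^2}{1-b+b\Lambda_*}\right].$$

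**Lemma 3:** Both probes are unbiased. If $p\le\bar p$, then $\mathbb E[\hat p^2]\le v(\bar p)$, where
$$v(\bar p)=\begin{cases}C(\bar p+1/K)^2,&\text{coherent probe},\\ \bar p^2+2/I(\bar p/2),&\text{opportunistic probe},\end{cases}\tag{7}$$
and $C$ depends only on the law of $D$. Furthermore,
$$I(b)\ge\tfrac18\,\mathbb E_1\big[\min\{\Lambda_*,1/b\}\,1\{\Lambda_*\ge2\}\big].\tag{8}$$
In particular, $v$ is bounded on $(0,1]$.

*Proof:* See Appendix C. ∎

### B. From Probes to Means

Fix the query point. Let $X_k$ be scalar functions of $\boldsymbol g_k$ that have a common mean and satisfy $\mathbb E|X_k|^q\le1$. A *routine with error $e(n)$* uses $n$ iterations and estimates this mean with a mean squared error of at most $e(n)$, for all such $X_k$.

**Lemma 4:** For any $R\ge1$, either probe yields a routine with error
$$\frac{4W(R)^2}{n}+R^{2-2q},\qquad\text{where }W(R)=\int_0^R\sqrt{v(\min\{1,u^{-q}\})}\,du.\tag{9}$$

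*Proof:* See Appendix D. ∎

The routine draws a random threshold whose density is proportional to the integrand in (9). Such a square-root rule is used for noiseless bits in [8].

### C. From Means to the Optimality Gap

We run gradient descent with geometrically growing sample sizes, as in [13].

**Lemma 5:** Let $e(n)>0$ be such that $ne(n)$ is non-decreasing for $n\ge n_0$. For all sufficiently large $N$, if routines with error $e(n)$ exist for $n_0\le n\le N$, then some scheme has a worst-case gap of at most
$$65\,\frac{M^2L}{\delta}\,\frac{s^2}{\delta}\,e(N).$$

*Proof:* See Appendix E. ∎

## V. Overhead Implications

We now ask how long an iteration must be to recover the rate of Lemma 1. First, let the length $\ell=\ell_N$ depend on the horizon, with $\omega$ and the other parameters fixed.

**Theorem 3:** In the model of Section II with Rayleigh fading and $q=2$,
$$G^*(N)=\mathcal O(1/N)\quad\text{if and only if}\quad\liminf_{N\to\infty}\frac{\ell_N}{\ln N}>0.$$
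Moreover, there are an absolute constant $c$ and a threshold $N_0$ that does not depend on $\ell$ such that, for $\ell\omega\ge1/3$ and $N\ge N_0$,
$$G^*(N)\ge\frac{c\,\Psi}{\delta m_bK^2N}\,N^{1/(9\ell\omega)}.\tag{10}$$

*Proof:* See Appendix H. ∎

Next, let the server decide when an iteration ends. The channel gains and the gradients stay fixed until it does so, and every symbol satisfies $|x_{k,t}|^2\le P_{\max}$.

**Theorem 4:** Consider such variable-length iterations with stateless devices, Rayleigh fading, and $q=2$. There is a scheme with a worst-case gap of $\mathcal O(1/N)$ whose expected total number of symbols is $\mathcal O(N)$, uniformly over the instances.

*Proof:* See Appendix I. ∎

Thus, an $\mathcal O(1)$ overhead is compatible with the $1/N$ rate as an average, but not as a hard limit. Long iterations are needed only for the rare large gradients.

## VI. Conclusion

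We showed that the error-free report in CDA affects the convergence exponent itself. For stateless devices and fixed-length iterations, we determined the exponent as a function of the SNR, the fading tail, and the number of gradient moments. For Rayleigh fading and finite variance, we obtained the exact order in $N$ and $K$ for large $N$. In that setting, the $1/N$ rate was restored by iterations of logarithmic length, or of variable length with a constant mean.

We did not determine the optimal dependence on $M$ and $L/\delta$. Devices with limited memory and gradients whose means differ across devices also remain to be studied.

## Appendix

### A. Proof of Lemma 1

Choose $t>0$ such that $\pi=\Pr(\min_kH_k\ge t)>0$, and update the model only on this event. On it, $\theta^{-2}\le\sum_k\|\boldsymbol g_k\|^2/(t\,\mathbb E|h_1|^2)$. Given the model and the gains, (4) is therefore unbiased, and
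$$\mathbb E\|\boldsymbol r\|^2\le A(\|\nabla F\|^2+s^2),\qquad A=1+\frac1{2K\omega t}.$$
For $\eta_n\le1/(LA)$, (1) and the PL inequality show that the mean gap satisfies
$$G(n+1)\le(1-\pi\delta\eta_n)G(n)+\tfrac12\pi LAs^2\eta_n^2.$$
Take $\eta_n=2/(\pi\delta(n+n_1))$ with $n_1$ large enough. Induction gives $G(n)\le C/(n+n_1)$. A constant $\eta_n=\eta$ instead gives $\alpha=1-\pi\delta\eta$ and a floor of $\mathcal O(1-\alpha)$.

### B. Proof of Lemma 2

*(a) Two Instances:* Let the loss of a scalar data point $x$ be $\frac\delta2\|\boldsymbol w-\boldsymbol w(0)-x\boldsymbol e_1\|^2$. All devices sample, with replacement, from the same dataset of $\lceil m_b/p\rceil$ points. In instance 0, every point is zero. In instance 1, one point is changed to
$$\frac{m_bs}{\delta}(C_qp)^{-1/q},\qquad\text{where }C_q=1+\sum_{i\ge1}\frac{i^q}{i!}.$$
Let $J_k$ count the occurrences of this point in the batch of device $k$. Then
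$$\boldsymbol g_k=\delta(\boldsymbol w-\boldsymbol w(0))-s(C_qp)^{-1/q}J_k\boldsymbol e_1.$$
We have $p/2\le\mathbb EJ_k\le p$ and $\Pr(J_k=i)\le p^i/i!$. Hence, $\mathbb E|J_k-\mathbb EJ_k|^q\le\mathbb EJ_k^q+p^q\le C_qp$, which gives (2).

In each instance, the gap is $\delta/2$ times the squared distance to the minimizer. The distance $a$ between the two minimizers satisfies
$$\frac{s\,p^{1-1/q}}{2\delta C_q^{1/q}}\le a\le\frac{s\sqrt p}{\delta}.\tag{11}$$
The initial gap is thus at most $\Delta$, and both instances are admissible.

*(b) One Device Sees the Outlier:* Fix the shared randomness, all channel gains, and the symbols received in earlier iterations. Since the devices are stateless, this determines the law of the current symbols in each instance. Let $P$ be this law in instance 0. Let $P_k$ be the law in instance 1, given that only device $k$ draws the outlier. With $\Lambda_k=dP_k/dP$, we claim that
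$$\mathbb E_P[\psi(p(\Lambda_k-1))]\le j_p(D_k).\tag{12}$$

The left side is an $f$-divergence because $\psi$ is convex. By joint convexity, it suffices to prove (12) when $J_k$ and all private randomness are fixed. Every input is then a deterministic function of the earlier outputs, and only the function used by device $k$ differs between the two laws. Separating real and imaginary parts, we get, under $P$,
$$\ln\Lambda_k=\sum_iu_iZ_i-\frac12\sum_iu_i^2.$$
Here, the $Z_i$ are independent standard Gaussians, and $u_i$ is a function of $Z_1,\ldots,Z_{i-1}$. By (3) and the triangle inequality,
$$\sum_iu_i^2\le\frac{2|h_k|^2}{\sigma^2}\cdot4\ell P_{\max}=D_k^2.$$

Append one more term, with a fresh Gaussian, that makes $\sum_iu_i^2=D_k^2$. Call the resulting ratio $\Lambda_k'$. Its conditional mean given the original outputs is $\Lambda_k$. Successive conditioning gives $\mathbb E\exp(z\sum_iu_iZ_i-z^2D_k^2/2)=1$ for every real $z$. Hence, $\Lambda_k'$ has the law of $e^{D_kZ-D_k^2/2}$, and Jensen's inequality proves (12). The same Gaussian comparison underlies fully adaptive composition in differential privacy [14].

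*(c) One Iteration:* Let $Q$ be the law of the current symbols in instance 1. The probability that a specified device alone draws the outlier is $\pi_1\le p$. The probability that two or more devices draw it is $\pi_2\le K^2p^2/2$. With $X=\pi_1\sum_k(\Lambda_k-1)$ and $U=X-\pi_2$, we have
$$dQ/dP\ge1+U\ge0,\qquad\mathbb E_PU=-\pi_2.$$
Furthermore,
$$\sqrt{1+U}=1+\frac U2-\frac12\left(\sqrt{1+U}-1\right)^2\ge1+\frac U2-\frac{\psi(U)}2,$$
because the square is at most $\min\{U^2,|U|\}$.

The function $\sqrt\psi$ is even, vanishes at zero, and is concave and increasing on $[0,\infty)$. It is therefore subadditive, and $\psi(U)\le2\psi(X)+2\pi_2^2$. Subadditivity, Minkowski's inequality, and (12) now bound the Hellinger affinity:
$$1-\int\sqrt{dP\,dQ}\le\mathbb E_P\psi(X)+\frac32\pi_2\le\Big(\sum_k\sqrt{j_p(D_k)}\Big)^2+K^2p^2.\tag{13}$$

*(d) All Iterations:* Let $\varepsilon_n$ be the right side of (13) in iteration $n$. It depends only on the gains of that iteration, and its mean is at most $\varepsilon(p)$. Integrating out the iterations from last to first shows that the affinity of the complete transcripts, given the gains and the shared randomness, is at least $\prod_n\max\{1-\varepsilon_n,0\}$. By independence and (6), the unconditional affinity $\mathcal A$ is at least $(1-1/(2N))^N\ge1/2$.

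For any output, the gaps in the two instances sum to at least $\delta a^2/4$. By the Cauchy–Schwarz inequality, the minimum of the two transcript densities integrates to at least $\mathcal A^2/2$. This gives Le Cam's two-point bound
$$G^*(N)\ge\delta a^2\mathcal A^2/16.\tag{14}$$
Substituting (11) completes the proof.

### C. Proof of Lemma 3

The bits are independent of each other and of the gains. Hence, the coherent probe has mean $p$, and
$$\mathbb E[\hat p^2]\le p^2+\frac{p\,\mathbb ED^2}{K(\mathbb ED)^2}+\frac4{K^2(\mathbb ED)^2}\le C(\bar p+1/K)^2.$$

For the opportunistic probe, symmetry implies that the selected index is uniform and independent of $D_*$. Thus, $B$ is Bernoulli with mean $p$ and is independent of $D_*$. The density of $(D_*,Y)$ relative to its law for $B=0$ is
$$1-p+p\Lambda_*=(1-b+b\Lambda_*)+(p-b)(\Lambda_*-1).$$
Let $\phi=(\Lambda_*-1)/(1-b+b\Lambda_*)$, which is bounded. Since $\mathbb E_0\Lambda_*=1$, we get $\mathbb E\phi=(p-b)I(b)$. Hence, $\mathbb E\hat p=p$.

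For $p\le2b\le1$, the above density is at most $2(1-b+b\Lambda_*)$. Therefore, $\mathbb E\phi^2\le2I(b)$ and the variance of $\hat p$ is at most $2/I(b)$. This proves (7).

When $\Lambda_*\ge2$, we have $(\Lambda_*-1)^2\ge\Lambda_*^2/4$ and $1-b+b\Lambda_*\le2\max\{1,b\Lambda_*\}$. A change of measure gives (8). In particular, $I(b)\ge\Pr_1(\Lambda_*\ge2)/4>0$.

### D. Proof of Lemma 4

Let $X$ follow the uniform mixture of the laws of the $X_k$. Markov's inequality gives $\Pr(|X|>u)\le\bar p(u)\triangleq\min\{1,u^{-q}\}$.

In each iteration, the server draws a uniform sign $\xi$ and a threshold $U$ with density $f(u)=\sqrt{v(\bar p(u))}/W(R)$ on $[0,R]$. It probes the bits $1\{\xi X_k>U\}$ with the bound $\bar p(U)$, and records $2\xi\hat p/f(U)$. The mean of this record is
$$\int_0^R[\Pr(X>u)-\Pr(X<-u)]\,du.$$
This differs from $\mathbb EX$ by at most $\int_R^\infty u^{-q}du\le R^{1-q}$. The second moment of the record is at most $4\int_0^Rv(\bar p(u))/f(u)\,du=4W(R)^2$. Averaging $n$ independent records proves (9).

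### E. Proof of Lemma 5

*(a) Scheme:* Define
$$S=\left\lceil\frac{2L}\delta\ln N\right\rceil,\qquad\alpha=1-\frac\delta{2L},\qquad\Gamma^2=2L\left(\Delta+\frac{18Ms^2}\delta\right).$$
Start at $\boldsymbol w_0=\boldsymbol w(0)$. In stage $i=1,\ldots,S$, the server queries only $\boldsymbol w_{i-1}$, forms a gradient estimate $\hat{\boldsymbol g}$, and sets $\boldsymbol w_i=\boldsymbol w_{i-1}-\hat{\boldsymbol g}/L$. It outputs $\boldsymbol w_S$. Each coordinate $j$ is estimated in two steps.

*Centering:* For every multiple $t$ of $s$ in $[-\Gamma-3s,\Gamma+3s]$, run $\lceil\sqrt N\rceil$ one-symbol coherent probes of the bits $1\{g_{k,j}>t\}$. Average them in groups of a sufficiently large constant size and take the median. By the Chebyshev and Hoeffding inequalities, the error is below $1/4$ except with probability $\mathcal O(e^{-c\sqrt N})$. Let $t^*$ be the largest grid point whose estimate exceeds $1/2$, or zero if there is none.

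*Refinement:* Apply the routine to $X_k=(g_{k,j}-t^*)/(4s)$ for
$$n_i=\lceil\sqrt N\rceil+\left\lfloor(1-\alpha)\alpha^{S-i}N/(2M)\right\rfloor$$
iterations. Undo the normalization and clip the result to $[t^*-3s,t^*+3s]$.

For large $N$, we have $n_0\le n_i\le N$. The total number of iterations is at most $N/2+\mathcal O(\sqrt N\ln N)\le N$.

*(b) One Stage:* Suppose that $|\partial_jF|\le\Gamma$ and that all centering errors are below $1/4$. By Chebyshev's inequality, the probed probability is at most $1/4$ for $t\ge\partial_jF+2s$, and at least $3/4$ for $t\le\partial_jF-2s$. Hence, $|t^*-\partial_jF|\le3s$, which implies $\mathbb E|X_k|^q\le1$. The coordinate error is then at most $6s$, and its mean square is at most $16s^2e(n_i)$.

Let $G_i=F(\boldsymbol w_i)-F^*$. From (1) and the PL inequality,
$$G_i\le\left(1-\frac\delta L\right)G_{i-1}+\frac{\|\hat{\boldsymbol g}-\nabla F(\boldsymbol w_{i-1})\|^2}{2L}.\tag{15}$$
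Inequality (1) also gives $\|\nabla F(\boldsymbol w_i)\|^2\le2LG_i$. Let $\mathcal E_i$ be the event that all centering errors up to stage $i$ are below $1/4$. On $\mathcal E_i$, induction with (15) gives $G_i\le\Delta+18Ms^2/\delta$. Hence, $|\partial_jF|\le\Gamma$ also holds in the next stage.

*(c) Final Gap:* We have $1-\delta/L\le\alpha^2$ and $e(n_i)\le Ne(N)/n_i$. Multiplying (15) by $1\{\mathcal E_i\}$, taking expectations, and iterating yields
$$\mathbb E[G_S1\{\mathcal E_S\}]\le\frac\Delta{N^2}+\frac{8Ms^2}L\sum_{i=1}^S\alpha^{2(S-i)}e(n_i)\le\frac\Delta{N^2}+\frac{64M^2Ls^2}{\delta^2}e(N).$$
On every outcome, $\|\hat{\boldsymbol g}\|\le\sqrt M(\Gamma+6s)$. Thus, $G_S=\mathcal O(\ln^2N)$ by (1), and the complement of $\mathcal E_S$ contributes $o(N^{-2})$. Since $e(N)\ge c/N$, the lemma follows.

### F. Proofs of Theorem 1 and Corollary 1

*(a) Converse:* Take $0\le\mu<\min\{\nu,1\}$, or $\mu=0$ if $\nu=0$. Since $\psi(x)\le2|x|^{1+\mu}$,
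$$\mathcal J(p)\le2p^{1+\mu}\left(1+\mathbb E\Lambda^{1+\mu}\right)=2p^{1+\mu}\left(1+\mathbb Ee^{4\ell\omega\mu(1+\mu)H_1}\right).$$
The last expectation is finite by (5). Also, $(\mathbb E\sqrt{j_p(D)})^2\le\mathcal J(p)$. Thus, (6) holds for $p=cN^{-1/(1+\mu)}$, and Lemma 2 gives
$$G^*(N)\ge cN^{-(2-2/q)/(1+\mu)}.$$
Now let $\mu$ tend to $\min\{\nu,1\}$.

We also have $G^*(N)\ge c/N$. To see this, take $F(\boldsymbol w)=\frac\delta2\|\boldsymbol w-\boldsymbol w^*\|^2$ with gradient noise $s'Z\boldsymbol e_1$, where $s'=s/(\mathbb E|Z|^q)^{1/q}$. Let $\boldsymbol w^*-\boldsymbol w(0)$ be either $\boldsymbol 0$ or $s'\boldsymbol e_1/(\delta\sqrt{KN})$. Both instances are admissible for large $N$. Even if all $KN$ gradients are revealed, the affinity is $e^{-1/8}$, so (14) applies.

*(b) Achievability:* If $\nu\ge1$, use the coherent probe and set $\mu=1$. If $\nu<1$, use the opportunistic probe and fix $\mu\in(\nu,1)$. In either case, we claim that
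$$v(\bar p)\le C\bar p^{1-\mu}\quad\text{for all }\bar p\in(0,1].\tag{16}$$
The first case follows from (7). In the second, $\ln\Lambda_*=D_*Z+D_*^2/2$ when $B=1$. For $t>0$, put $d^2=t/(\nu+1/2)$, so that $t/d-d/2=\nu d$. Since $t/x-x/2$ decreases in $x$,
$$\Pr\nolimits_1(\ln\Lambda_*\ge t)\ge\Pr(D>d)\Pr(Z\ge\nu d)=e^{-[\nu(1+\nu)+\nu^2+o(1)]d^2/2}=e^{-(\nu+o(1))t}$$
as $t\to\infty$. Taking $t=\ln(1/b)$ in (8) gives $I(b)\ge b^{\nu-1+o(1)}$. As $v$ is bounded, (16) follows.

Consequently, $W(R)\le C(1+\ln R)\max\{1,R^{1-q(1-\mu)/2}\}$. With $R=n^{1/(q(1+\mu))}$, Lemma 4 gives a routine with error
$$e(n)=C(1+\ln n)^2\,n^{-\min\{1,\,(2-2/q)/(1+\mu)\}}.$$
Apply Lemma 5 and, if $\nu<1$, let $\mu\downarrow\nu$. This proves Theorem 1.

*(c) Corollary 1:* Take $N=\lceil-2\ln(1-\alpha)/(1-\alpha)\rceil$. Then $\alpha^N\le(1-\alpha)^2$, and
$$\Xi\ge G^*(N)-(1-\alpha)^2\Delta=(1-\alpha)^{\kappa+o(1)}.$$

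### G. Proof of Theorem 2

Here, $c$ and $C$ depend only on $\ell\omega$, while $C_K$ may also depend on $K$.

*(a) Law of the Likelihood Ratio:* The variable $D^2$ is exponential with mean $2/(\nu(1+\nu))$. Therefore,
$$\mathbb E\Lambda^u=\mathbb Ee^{u(u-1)D^2/2}=\frac{\nu(1+\nu)}{(\nu+u)(1+\nu-u)},\qquad-\nu<u<1+\nu.$$
This is the moment generating function of the density that equals $c_\nu e^{\nu t}$ for $t<0$ and $c_\nu e^{-(1+\nu)t}$ for $t\ge0$, where $c_\nu=\nu(1+\nu)/(1+2\nu)\in[\nu/2,\nu]$. Thus, $\Lambda$ has the density $c_\nu\lambda^{-2-\nu}$ on $[1,\infty)$. Splitting its range at $1$ and $1/p$ gives
$$\mathcal J(p)\le p^2+\nu p^2\int_1^{1/p}\lambda^{-\nu}d\lambda+2p^{1+\nu}.\tag{17}$$

*(b) Converse:* If $\nu>1$, then (17) gives $\varepsilon(p)\le CK^2p^2$.

If $\nu\le1$, choose $d\ge0$ with $\Pr(D>d)=1/K$. On $\{D\le d\}$, use $j_p(D)\le p^2e^{D^2}$. On its complement, use the Cauchy–Schwarz inequality. We get
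$$\left(\mathbb E\sqrt{j_p(D)}\right)^2\le2p^2e^{d^2}+\frac2K\mathcal J(p).$$
Hence, $\varepsilon(p)\le3K\mathcal J(p)+C_Kp^2$. For sufficiently small $p$, this is at most $CKp^{1+\nu}$ if $\nu<1$, and at most $CKp^2\ln(1/p)$ if $\nu=1$.

In all three cases, $p=cr_N$ satisfies (6) for large $N$. Lemma 2 gives the lower bound.

*(c) Achievability:* If $\nu>1$, the coherent probe has $W(R)\le C(2+R/K)$.

If $\nu\le1$, use the opportunistic probe. Let $\Lambda'=e^{DZ+D^2/2}$ be the likelihood ratio of a single device when its bit is 1. Changing measure in part (a) gives $\Pr(\Lambda'>\lambda)\ge\lambda^{-\nu}/2$ for $\lambda\ge1$. With $d$ as above, Markov's inequality gives $\Pr(\Lambda'>\lambda,\,D\le d)\le e^{3d^2}\lambda^{-2}$. Consider the $K$ disjoint events on which exactly one $D_k$ exceeds $d$. They yield
$$\Pr\nolimits_1(\Lambda_*>\lambda)\ge\frac Ke\left(\frac{\lambda^{-\nu}}2-e^{3d^2}\lambda^{-2}\right)\ge\frac K8\lambda^{-\nu}$$
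for all $\lambda\ge\lambda_0$, where $\lambda_0\ge2$ depends on $K$ and $\ell\omega$. By (8),
$$I(b)\ge\frac K{64}\int_{\lambda_0}^{1/b}\lambda^{-\nu}d\lambda\qquad\text{for }b\le1/\lambda_0.$$
Substituting this in (7) and (9), we obtain, for large $R$,
$$W(R)\le C_K+\begin{cases}CR^\nu/\sqrt K,&\nu<1,\\ CR/\sqrt{K\ln R},&\nu=1.\end{cases}$$

In all three cases, the choice $R=r_n^{-1/2}$ makes (9) at most $Cr_n$ for large $n$. Since $nr_n$ is non-decreasing for $n\ge3$, Lemma 5 gives the upper bound.

### H. Proof of Theorem 3

*(a) Necessity:* If $\ell\omega\ge1/3$, then $\nu\le1/2$. From (17), $\mathcal J(p)\le4p^{1+\nu}$, and hence $\varepsilon(p)\le9K^2p^{1+\nu}$. Apply Lemma 2 with $p=(18K^2N)^{-1/(1+\nu)}$. Since $p\le N^{-2/3}$, this choice is allowed for all $N$ beyond a threshold that does not depend on $\ell$. Now,
$$p\ge\frac{N^{\nu/(1+\nu)}}{18K^2N},\qquad\frac\nu{1+\nu}=\frac1{4\ell\omega(1+\nu)^2}\ge\frac1{9\ell\omega},$$
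which proves (10).

Increasing $\ell$ cannot increase $G^*(N)$, so we may replace $\ell_N$ by $\max\{\ell_N,\lceil1/(3\omega)\rceil\}$. If $\ell_N/\ln N\to0$ along a subsequence, then (10) shows that $NG^*(N)\to\infty$ along it.

*(b) Two Tools:* For sufficiency, we construct a routine with error $C/n$ for $n\le N$. It uses only device 1, whose variable we denote by $X$.

First, fix $b\ge2$ and let $J=\lceil\log_bN\rceil$. The device clips $X$ to $[-b^J,b^J]$. It then rounds the result randomly, without bias, to a neighboring point of $\{0,\pm1,\pm b,\ldots,\pm b^J\}$. The outcome $\tilde X$ satisfies
$$|\tilde X|\le1+b|X|,\qquad|\mathbb E\tilde X-\mathbb EX|\le1/N.\tag{18}$$

Second, suppose that $A\in\{0,\pm1\}$ is received as $Y=zA+Z$. Let $\hat A=\operatorname{sign}(Y)1\{|Y|>z/2\}$ and $\epsilon=e^{-z^2/8}$. Symmetry and the Gaussian tail bound give
$$\mathbb E[\hat A\mid A]=\chi A,\qquad\Pr(\hat A\ne0\mid A=\pm1)=\zeta,\qquad\Pr(\hat A\ne0\mid A=0)\le\epsilon,\tag{19}$$
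where $\chi$ and $\zeta$ are known and lie in $[1-\epsilon,1]$.

*(c) Sufficiency:* Suppose that $\ell\ge a\ln N$ for some $a>0$ and all large $N$. Take $b=\max\{2,e^{2/a}\}$, so that $J+1\le\ell$ for large $N$. Let $t=8/(a\omega)$.

If $H_1<t$, the server records zero. Otherwise, the device sends $A_j=\operatorname{sign}(\tilde X)1\{|\tilde X|=b^j\}$, for $0\le j\le J$, in separate symbols. It inverts its channel so that $z=\sqrt{2\ell\omega t}$. At most one symbol is nonzero, so (3) holds. Also, $\epsilon\le N^{-2}$. The server records $(e^t/\chi)\sum_jb^j\hat A_j$.

Since $\Pr(H_1\ge t)=e^{-t}$, the record has mean $\mathbb E\tilde X$. Given $\tilde X$, the $\hat A_j$ are independent, and at most one has a nonzero mean. The second moment of the record is thus at most
$$\frac{e^t}{\chi^2}\Big(\mathbb E\tilde X^2+N^{-2}\sum_{j=0}^Jb^{2j}\Big)=\mathcal O(1).$$
By (18), the average of $n\le N$ records has error at most $C/n$. Lemma 5 completes the proof.

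### I. Proof of Theorem 4

Use the two tools of Appendix H with $b=2$. Let $A_i=\operatorname{sign}(\tilde X)1\{|\tilde X|\ge2^i\}$. Then $\tilde X=\sum_{i=0}^Ju_iA_i$, where $u_0=1$ and $u_i=2^{i-1}$ for $i\ge1$.

If $H_1<1$, the server ends the iteration and records zero. Otherwise, device 1 inverts its channel to obtain the normalized amplitude $\sqrt{2\omega}$ per symbol, which respects the peak power. In step $i=0,1,\ldots$, it repeats $A_i$ over $\lceil9(i+1)/\omega\rceil$ symbols. Then (19) holds with parameters $\chi_i$, $\zeta_i$, and $\epsilon_i\le8^{-i-1}$. The server stops after the first step with $\hat A_i=0$, or after step $J$. It records $V/\Pr(H_1\ge1)$, where
$$V=\sum_{i\text{ reached}}\frac{u_i\hat A_i}{\chi_i\prod_{j<i}\zeta_j}.$$

*Mean:* Condition on $\tilde X$ and on $H_1\ge1$. If $A_i\ne0$, then all earlier $A_j$ are nonzero, and step $i$ is reached with probability $\prod_{j<i}\zeta_j$. If $A_i=0$, the $i$th term has zero mean. Hence, $V$ has conditional mean $\tilde X$.

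*Second Moment:* Each denominator is at least $1-\sum_j\epsilon_j\ge1/2$. By Minkowski's inequality, the conditional root mean square of $V$ is at most
$$2\sum_iu_i\left(|A_i|+\sqrt{\epsilon_i}\right)\le2|\tilde X|+C.$$
Together with (18), this gives a routine with error $C/n$ for $n\le N$. The construction in Appendix E then yields a gap of $\mathcal O(1/N)$.

*Length:* Step $i\ge1$ is reached with probability at most $\Pr(|\tilde X|\ge2^{i-1})+\epsilon_{i-1}=\mathcal O(4^{-i})$. The mean length of a refinement iteration is therefore $\mathcal O(1)$, provided that all earlier centering steps succeeded. Otherwise, its length is still $\mathcal O(\ln^2N)$, and this event has probability $\mathcal O(e^{-c\sqrt N}\ln N)$. Each centering iteration uses one symbol. The expected total number of symbols is thus $\mathcal O(N)$.
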